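# A Short Proof of the Convergence Rates for Network Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a belief net are uncertain, the response to a query has a posterior mean and a posterior variance. Hooper, Abbasi-Yadkori, Greiner and Hoehn (2009) stated convergence rates for four approximations of each, as the effective sample size $m$ grows. Their argument passes through a bivariate central limit theorem and estimates of mixed moments. We give a short, self-contained proof that uses the formula for a Dirichlet mean and one Taylor expansion in their place. Up to $O(m^{-2})$, each extra observation of the evidence shifts the query mean by the same amount and leaves the variance unchanged. This yields all of the stated rates, and improves $m^{-3/2}$ to $m^{-2}$ for the adjusted means. We also correct one clause of the statement: the quantity that stays constant in $m$ is the plug-in estimate, and the query mean can vary.

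## 1 INTRODUCTION

A network with two binary nodes, $A\to B$, already shows the problem. Let $x$ be the probability that a fault $A$ is present. Let $y$ and $z$ be the probabilities that an alarm $B$ sounds with and without the fault. The alarm sounds with probability $R=xy+(1-x)z$, and the probability of a fault given the alarm is

$$Q=\frac{xy}{xy+(1-x)z}. \tag{1}$$

If $x,y,z$ have independent beta posteriors, the denominator makes the mean and variance of $Q$ awkward to compute. Observing one more alarm multiplies the posterior density by $R$, which clears the denominator of $Q$. Observing two clears that of $Q^2$. We want to know how much these extra observations disturb the answer.

Cooper and Herskovits (1992) showed that one extra observation gives the plug-in estimate of the mean. Van Allen *et al.* (2001, 2008) proved that queries are asymptotically normal and approximated their variances by the delta method. Hooper *et al.* (2009) introduced the second observation, under the name network doubling, along with adjustments for its effect. Their Proposition 1 gives convergence rates for all of these approximations. More recently, Nakamura *et al.* (2026) studied exact variance computation for marginal queries, which have no denominator.

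The only proof of that proposition known to us is the outline in the original paper. It adapts the proof of Van Allen *et al.* (2008) to obtain joint asymptotic normality of $(Q,R)$, infers rates for their third and fourth mixed moments, and substitutes these into formulas for the approximations. Convergence in distribution does not by itself give rates for moments, so the middle step needs a separate estimate. We show that one elementary estimate, Lemma 1, makes both the limit theorem and the mixed-moment formulas unnecessary. Zero, one and two extra observations are then handled by the same calculation.

The tools have precedents. Estimating the moments of a bounded function from its Taylor polynomial is classical (Cramér, 1946; Oehlert, 1992). Our identity (5) is a first-order relative of the Dirichlet Stein identity; see Gan *et al.* (2017, Lemma 3.1). Expansions for general posteriors can be obtained by Laplace's method (Tierney and Kadane, 1986) or from the Gaussian Stein identity (Weng and Woodroofe, 2000). We do not use any of these results in the proof.

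Section 2 defines the model and the approximations. Section 3 contains the main argument. Section 4 treats the adjustments and collects the rates in Proposition 1. Section 5 returns to example (1) to show that the query mean need not be constant, and Section 6 concludes.

## 2 BACKGROUND

### 2.1 NETWORK AND POSTERIOR

Fix a network of discrete variables with finite domains. List the entries $\theta_{b|\boldsymbol a}$ of its conditional probability tables as $\boldsymbol\Theta=(\theta_i)$, and write $j\sim i$ when entries $i$ and $j$ share a row. Under the posterior, the rows are independent and Dirichlet, with hyperparameters

$$\alpha_i=m\alpha_i^0,\qquad \alpha_i^0>0\text{ fixed}. \tag{2}$$

This is condition (3) of Hooper *et al.* (2009). Put

$$s_i=\sum_{j\sim i}\alpha_j^0,\qquad \pi_i=\alpha_i^0/s_i,\qquad \boldsymbol\delta=\boldsymbol\Theta-\boldsymbol\pi .$$

Then $\boldsymbol\Theta$ has mean $\boldsymbol\pi$ for every $m$. Its covariance matrix $\boldsymbol C$ has entries $\pi_i(1_{\{i=j\}}-\pi_j)/(ms_i+1)$ for $j\sim i$, and zeros elsewhere. It takes values in the set $\mathcal S$ of positive vectors whose rows sum to one.

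All expectations are posterior expectations. The symbol $O(\cdot)$ refers to $m\to\infty$ with the network, the query and $\boldsymbol\alpha^0$ fixed.

### 2.2 QUERIES

For a hypothesis $\boldsymbol H=\boldsymbol h$ and evidence $\boldsymbol E=\boldsymbol e$, let

$$Q=q(\boldsymbol\Theta)=P(\boldsymbol h\mid\boldsymbol e,\boldsymbol\Theta),\qquad R=r(\boldsymbol\Theta)=P(\boldsymbol e\mid\boldsymbol\Theta).$$

Their means are $\mu_q,\mu_r$ and their variances are $\sigma_{qq},\sigma_{rr}$. The evidence may be empty. We take $\boldsymbol h$ to be consistent with $\boldsymbol e$, with some hypothesis variable lying outside $\boldsymbol E$ and having at least two values. Hence $0<q(\boldsymbol\pi)<1$. This excludes only the cases $Q\equiv0$ and $Q\equiv1$, where relative errors are undefined.

Both $R$ and $QR$ are sums of probabilities of complete configurations, and each such probability is a product of entries from distinct rows. Independence therefore gives the identities of Cooper and Herskovits (1992):

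$$\mu_r=r(\boldsymbol\pi),\qquad E(QR)/E(R)=q(\boldsymbol\pi). \tag{3}$$

The same sums of products define $q$ and $r$ as smooth functions on all positive vectors. Let $\boldsymbol g$ be the gradient of $q$ at $\boldsymbol\pi$.

### 2.3 THE APPROXIMATIONS

By Bayes' rule, expectation after $t$ extra observations of $\boldsymbol e$ is

$$E_t(f)=E(fR^t)/E(R^t),\qquad t=0,1,2.$$

Write $\mathrm{Var}_t$ for the corresponding variance. Table 1 lists the approximations studied by Hooper *et al.* (2009).

Table 1: The approximations, with $d=\hat q_2-\hat q_1$.

| $j$ | Mean $\hat q_j$ | Variance $\hat v_j$ |
|---|---|---|
| 1 | $E_1(Q)$ | $\boldsymbol g^T\boldsymbol C\boldsymbol g$ |
| 2 | $E_2(Q)$ | $\mathrm{Var}_2(Q)$ |
| 3 | $\hat q_1-d$ | fixed point of $F_3$ |
| 4 | $\hat q_1-\hat\sigma_{qr}/\mu_r$ | fixed point of $F_4$ |

Here $\hat\sigma_{qr}=0$ if $\mu_r=1$. Otherwise $\hat\sigma_{qr}=\kappa\mu_r d$, where

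$$\kappa=\frac{(\mu_r^2+\sigma_{rr})\{\mu_r(1-\mu_r)+\sigma_{rr}\}}{\mu_r^3(1-\mu_r)+\mu_r(1-2\mu_r)\sigma_{rr}-\sigma_{rr}^2}.$$

The fixed points are found by iterating, from $v=\hat v_2$, the maps

$$F_j(v)=\frac{\lambda_j}{1+\gamma_j/\{\hat q_j(1-\hat q_j)+v\}}, \tag{4}$$

where

$$\begin{aligned}
\lambda_3&=\hat v_2+2d^2, & \gamma_3&=4d(1-2\hat q_3),\\
\lambda_4&=\hat v_2+(\hat q_2-\hat q_4)^2-\frac{2\hat\sigma_{qr}^2}{\mu_r^2+\sigma_{rr}},\qquad & \gamma_4&=\frac{4\mu_r\hat\sigma_{qr}(1-2\hat q_4)}{\mu_r^2+\sigma_{rr}}.
\end{aligned}$$

These are their expressions (14), (17) and (18), rearranged. We use them only as definitions.

## 3 NETWORK DOUBLING

### 3.1 POSTERIOR MOMENTS

Let $f$ be a function that does not depend on $m$, is smooth on positive vectors, and is bounded on $\mathcal S$. Any fixed polynomial in $Q$ and $\boldsymbol\Theta$ qualifies. Say that $f$ has *order $k$* if its Taylor expansion at $\boldsymbol\pi$ has no terms of degree less than $k$. Thus order $k$ implies every lower order, and orders add under multiplication.

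**Lemma 1.** If $f$ has order 1, then $E(f)=O(m^{-1})$. If $f$ has order 3, then $E(f)=O(m^{-2})$.

*Proof.* Weighting the posterior by a monomial $p=\prod_j\theta_j^{k_j}$ adds $k_j$ to each $\alpha_j$. The formula for a Dirichlet mean then gives

$$\frac{E(\theta_i p)}{E(p)}=\frac{ms_i\pi_i+k_i}{ms_i+\sum_{j\sim i}k_j}.$$

Cross-multiply and use $k_jp=\theta_j\partial_jp$ to obtain

$$E(\delta_i p)=\frac1m E(D_ip),\qquad D_ip:=\frac{\theta_i}{s_i}\Big(\partial_ip-\sum_{j\sim i}\theta_j\partial_jp\Big). \tag{5}$$

By linearity, (5) holds for every polynomial $p$.

A polynomial of order 1 can be written as $\sum_i\delta_ip_i$ with polynomials $p_i$. Each $D_ip_i$ is a fixed polynomial, hence bounded on $\mathcal S$, so (5) gives $O(m^{-1})$. For a polynomial of order 3, the $p_i$ can be taken of order 2. Each $D_ip_i$ then has order 1, so (5) and the first case give $O(m^{-2})$.

For general $f$, let $T$ be its cubic Taylor polynomial at $\boldsymbol\pi$. There is a constant $K$ with $|f-T|\le K\|\boldsymbol\delta\|^4$ throughout $\mathcal S$. This holds near $\boldsymbol\pi$ by Taylor's theorem, and elsewhere because $f$ and $T$ are bounded. Now apply the polynomial case to $T$ and to $\|\boldsymbol\delta\|^4=(\sum_i\delta_i^2)^2$. ∎

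### 3.2 THE EFFECT OF EXTRA OBSERVATIONS

Put

$$X=Q-q(\boldsymbol\pi),\qquad U=R/r(\boldsymbol\pi)-1,\qquad L=\boldsymbol g^T\boldsymbol\delta,\qquad c=E(XU).$$

The functions $X$, $U$ and $L$ have order 1, and $L$ is the linear part of $X$. By Lemma 1, the quantities $E(X)$, $c$ and $E(L^2)=\hat v_1$ are all $O(m^{-1})$. For $t=0,1,2$,

$$\begin{aligned}
(1+U)^t&=1+(\text{order }1),\\
X(1+U)^t&=X+tXU+(\text{order }3),\\
X^2(1+U)^t&=L^2+(\text{order }3).
\end{aligned}$$

Take expectations using Lemma 1, and divide the last two lines by the first. The divisor is $1+O(m^{-1})$ and both numerators are $O(m^{-1})$, so

$$E_t(X)=E(X)+tc+O(m^{-2}),\qquad E_t(X^2)=\hat v_1+O(m^{-2}).$$

Since $\{E_t(X)\}^2=O(m^{-2})$, we conclude that

$$\boxed{\,E_t(Q)=\mu_q+tc+O(m^{-2}),\qquad \mathrm{Var}_t(Q)=\hat v_1+O(m^{-2}).\,} \tag{6}$$

The cases $t=1,2$ show that $\hat q_1$ and $\hat q_2$ have errors $O(m^{-1})$. The cases $t=0,2$ show that $\sigma_{qq}$, $\hat v_1$ and $\hat v_2$ agree to within $O(m^{-2})$.

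### 3.3 THE SIZE OF THE VARIANCE

To pass from absolute to relative errors, we need a lower bound on the variance.

**Lemma 2.** The product $m\hat v_1$ has a finite, positive limit.

*Proof.* Summing over rows, as in Van Allen *et al.* (2001), the formula for $\boldsymbol C$ gives

$$\hat v_1=\sum_i\frac{\pi_i(g_i-\bar g_i)^2}{ms_i+1},\qquad \bar g_i=\sum_{j\sim i}\pi_jg_j .$$

The limit exists, and it is positive unless $\boldsymbol g$ is constant on every row. It is therefore enough to find a direction that preserves row sums and along which $q$ has nonzero derivative at $\boldsymbol\pi$.

Choose a hypothesis variable $B$ outside $\boldsymbol E$, with value $b$ in $\boldsymbol h$ and another value $b'$. In each row of its table, move mass $\varepsilon\pi_{b|\boldsymbol a}$ from $b'$ to $b$, where $\varepsilon\ge0$ is small. Every configuration with $B=b$ has its probability multiplied by $1+\varepsilon$, and no other configuration gains probability. Hence $P(\boldsymbol h,\boldsymbol e)$ is multiplied by $1+\varepsilon$, and $P(\boldsymbol e)$ by at most $1+\rho\varepsilon$, where $\rho=P(B=b\mid\boldsymbol e,\boldsymbol\pi)<1$. The derivative of $q$ at $\varepsilon=0$ is thus at least $(1-\rho)q(\boldsymbol\pi)>0$. ∎

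## 4 ADJUSTMENTS

By (6), $d=c+O(m^{-2})=O(m^{-1})$. Subtracting $d$ from $\hat q_1$ therefore cancels the term $c$. This is linear extrapolation from $t=1,2$ back to $t=0$.

The estimate $\hat q_4$ is close to $\hat q_3$. If $\mu_r=1$, then $R=1$ almost surely, so $d=0$ and the two coincide. Otherwise $\mu_r\in(0,1)$ is fixed by (3), and $\sigma_{rr}=\mu_r^2E(U^2)=O(m^{-1})$ by Lemma 1. Then $\kappa=1+O(m^{-1})$, and $\hat q_4-\hat q_3=(1-\kappa)d=O(m^{-2})$. In both cases $\hat\sigma_{qr}=O(m^{-1})$ and

$$\hat q_j=\mu_q+O(m^{-2}),\qquad j=3,4. \tag{7}$$

Now consider the variances for $j=3,4$. The bounds just obtained give

$$\lambda_j=\hat v_2+O(m^{-2}),\qquad \gamma_j=O(m^{-1}),\qquad \hat q_j\to q(\boldsymbol\pi)\in(0,1).$$

The denominator of (4) is therefore $1+O(m^{-1})$, uniformly in $v\ge0$. Since $\hat v_2=\hat v_1+O(m^{-2})=O(m^{-1})$, we have, again uniformly in $v\geq 0$,

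$$F_j(v)=\hat v_1+O(m^{-2}),\qquad F_j'(v)=\frac{\lambda_j\gamma_j}{\{\hat q_j(1-\hat q_j)+v+\gamma_j\}^2}=O(m^{-2}).$$

For large $m$, Lemma 2 makes $F_j$ positive, so $F_j$ is a contraction of $[0,\infty)$ into itself. The iteration converges to its unique nonnegative fixed point, and

$$\hat v_j=F_j(\hat v_j)=\hat v_1+O(m^{-2}),\qquad j=3,4. \tag{8}$$

We can now state the full result.

**Proposition 1.** For a discrete network satisfying (2) and a query as in Section 2.2, the following hold as $m\to\infty$.

(a) The plug-in estimate $\hat q_1=q(\boldsymbol\pi)$ is constant, $\mu_q=q(\boldsymbol\pi)+O(m^{-1})$, and $m\sigma_{qq}$ has a finite, positive limit.

(b) The error $\hat q_j-\mu_q$ is $O(m^{-1})$ for $j=1,2$. It is $O(m^{-2})$, and hence $O(m^{-3/2})$, for $j=3,4$.

(c) The relative error $(\hat v_j-\sigma_{qq})/\sigma_{qq}$ is $O(m^{-1})$ for $j=1,2,3,4$.

*Proof.* Part (a) follows from (3), (6) and Lemma 2. Part (b) follows from (6) and (7). By (6) and (8), every $\hat v_j-\sigma_{qq}$ is $O(m^{-2})$. Dividing by $\sigma_{qq}$ and using (a) gives (c). ∎

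The rates in (b) and (c) must be read as upper bounds, since an error can vanish. With no evidence, for instance, every $\hat q_j$ is exact.

## 5 AN EXAMPLE

Hooper *et al.* (2009) state that $\mu_q$ itself is constant under (2). That clause is false in general, which is why part (a) is worded differently. In example (1), take

$$x\sim\mathrm{Beta}(3m,3m),\qquad y\sim\mathrm{Beta}(m,m),\qquad z\sim\mathrm{Beta}(2m,2m).$$

Then $q(\boldsymbol\pi)=r(\boldsymbol\pi)=1/2$. The linear parts of $X$ and $U$ are $\delta_x+(\delta_y-\delta_z)/2$ and $\delta_y+\delta_z$. Their product differs from $XU$ by a function of order 3, so Lemma 1 gives

$$c=\frac{\mathrm{Var}(y)-\mathrm{Var}(z)}2+O(m^{-2})=\frac1{32m}+O(m^{-2}).$$

By (6) with $t=1$,

$$\mu_q=\frac12-\frac1{32m}+O(m^{-2}),$$

which is not constant. The same example shows that the rate $m^{-1}$ for $\hat q_1$ and $\hat q_2$ cannot be improved.

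## 6 CONCLUSION

The rates for network doubling come from the single expansion (6). Compared with the original argument:

- The proof needs no limit distribution and no formulas for third or fourth moments. Identity (5), applied at most twice, supplies the required estimates.
- The adjusted means are shown to have error $O(m^{-2})$, and the clause about a constant query mean is corrected.
- Two points left implicit there are proved: the variance has exact order $m^{-1}$ for every nontrivial query, and the iterations defining $\hat v_3$ and $\hat v_4$ converge for large $m$.

Like the original proposition, these results concern discrete networks only.

**References**

G. Cooper and E. Herskovits (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* **9**: 309–347.

H. Cramér (1946). *Mathematical Methods of Statistics*. Princeton University Press.

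H. L. Gan, A. Röllin, and N. Ross (2017). Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Advances in Applied Probability* **49**. arXiv:1602.07010.

P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn (2009). Improved mean and variance approximations for belief net responses via network doubling. In *Proceedings of UAI-09*. Posted in 2012 as arXiv:1205.2642.

K. Nakamura, M. Nishino, and N. Yasuda (2026). Variance computation for weighted model counting with knowledge compilation approach. In *Proceedings of AAAI-26*. arXiv:2601.03523.

G. W. Oehlert (1992). A note on the delta method. *The American Statistician* **46**: 27–29.

L. Tierney and J. B. Kadane (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association* **81**: 82–86.

T. Van Allen, R. Greiner, and P. Hooper (2001). Bayesian error-bars for belief net inference. In *Proceedings of UAI-01*, 522–529. arXiv:1301.2313.

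T. Van Allen, A. Singh, R. Greiner, and P. Hooper (2008). Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence* **172**: 483–513.

R. C. Weng and M. Woodroofe (2000). Integrable expansions for posterior distributions for multiparameter exponential families with applications to sequential confidence levels. *Statistica Sinica* **10**: 693–713.
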